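# Exactly Strategyproof and Almost Exactly Fair: Allocating Small Indivisible Goods under Cost Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under *cost utilities*, every good has a public cost, and an agent values a good at its cost if she approves it and at zero otherwise. In this domain strategyproofness, Pareto efficiency and maximin share (MMS) fairness are known to be incompatible. We show that the conflict vanishes when goods are small and some may be left unallocated.

For every $n$ and $\varepsilon>0$, we give a deterministic, exactly strategyproof mechanism without money for $n$ agents. Each agent receives a $1-\varepsilon$ fraction of her proportional share, and hence of her MMS, minus $(n/\varepsilon)^{O(n)}$ times the cost of her own best good. The error term does not depend on the number of goods, and the outcome is envy-free and welfare-maximising up to errors of the same form. With other parameters, each agent loses at most the value of $O(n^5\sqrt m)$ goods of maximum cost, where $m$ is the number of goods. We do not claim that these mechanisms are computationally efficient. For goods of arbitrary size, we give a polynomial-time strategyproof mechanism that guarantees every agent her full 1-out-of-$15n$ maximin share.

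## 1 Introduction

A rule for dividing goods can only be fair if agents tell it what they want. Without money or lotteries, this is hard to arrange. For two agents with additive valuations and $m$ goods that must all be allocated, no strategyproof mechanism guarantees more than a $1/\lfloor m/2\rfloor$ fraction of the maximin share [2]. The main positive results concern binary valuations, where all wanted goods are worth the same [4, 13].

Cost utilities are the natural next step, since an agent still only says which goods she wants, but goods may differ in worth. Botan, Ritossa, Suzuki and Walsh [8] studied strategyproof MMS allocation in this domain for $n$ agents and $n+2$ goods. They also showed that, with two agents and five goods, no strategyproof mechanism always returns a Pareto efficient MMS allocation.

How much of this conflict remains when there are many goods? If the goods were divisible, there would be none: the cake-cutting mechanism of Chen, Lai, Parkes and Procaccia [11] is strategyproof, envy-free and efficient. Rounding its outcome only gives approximate strategyproofness, because agents can exploit the rounding. We show that strategyproofness can be kept exact, with all the error moved to fairness and efficiency, where it becomes negligible.

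*Related Work.* The maximin share and its 1-out-of-$d$ relaxation are due to Budish [10]. For binary valuations, Halpern et al. [13] and Babaioff, Ezra and Feige [4] give deterministic strategyproof mechanisms that are efficient and MMS fair. The latter paper also allows wanted goods to have private values in $[1,1+\delta]$. There it proves that a deterministic strategyproof mechanism cannot both allocate all wanted goods and give something to every agent who wants $n$ goods. It then gives a randomised mechanism for $\delta<1/(nm^3)$.

For general additive valuations, recent work uses truthfulness in expectation. The guaranteed fraction of the MMS has risen from $\Omega(1/\log n)$ [5] to $1/6$ [16], and it cannot exceed $9/10$ for $n\ge3$ [6]. Deterministic strategyproofness and proportionality are incompatible even for a divisible cake with piecewise constant valuations [9]. Work on large markets obtains good incentives by replicating goods [14], or by letting the number of agents grow and accepting approximate strategyproofness [3]. We assume neither copies of goods nor many agents.

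Our benchmark is the fractional allocation of [11]. We offer each agent a menu that does not depend on her report, which is the standard device behind, for example, the derandomisation of auctions [1]. Sending agents to different ends of an ordered resource appears in the two-agent cake-cutting mechanism of Bei, Huzhang and Suksompong [7].

*Our Contribution.* All our mechanisms are deterministic and exactly strategyproof. They work for any number of agents and any public costs, and they may leave goods unallocated. Write $c_{\max}$ for the largest cost.

- Every agent can be given a $1-\varepsilon$ fraction of her value in the fractional leximin allocation, minus $K c_{\max}$, where $K=(n/\varepsilon)^{O(n)}$ (Theorem 1). The same bound holds for envy.
- For proportionality and envy, $c_{\max}$ can be replaced by four times the cost of the agent's own best good (Corollary 1). So any agent whose goods are small enough relative to her share receives almost all of her MMS, whatever the others report.
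- The loss can instead be bounded by $512n^5\sqrt{c(M)\,c_{\max}}$, where $c(M)$ is the total cost (Theorem 2).
- With no assumption on the sizes of goods, every agent can be given her 1-out-of-$15n$ maximin share in polynomial time (Theorem 3).

To our knowledge, these are the first deterministic strategyproof mechanisms for arbitrary costs and any number of agents whose fairness and efficiency guarantees tend to the optimum as goods become small.

*Paper Outline.* Section 2 fixes the model. Section 3 proves the results for small goods, and Section 4 treats goods of arbitrary size. Section 5 lists what remains open.

## 2 Preliminaries

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and goods $M=\{g_1,\dots,g_m\}$.

*Preferences.* Each good has a public cost $c(g)>0$, and $c(B)=\sum_{g\in B}c(g)$. Agent $i$ has a private *approval set* $A_i\subseteq M$ and valuation $v_i(B)=c(B\cap A_i)$. For $S\subseteq N$ we write $A_S=\bigcup_{j\in S}A_j$.

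*Allocations and Mechanisms.* An *allocation* consists of disjoint bundles $B_1,\dots,B_n$, which need not cover $M$. A *mechanism* maps reported approval sets to an allocation. It is *strategyproof* if no agent can increase her value by misreporting, whatever the others report.

A *menu* for agent $i$ is a nonempty family of bundles that is closed under taking subsets and depends only on the reports of the other agents.

**Lemma 1.** *Suppose each agent receives a most valuable bundle among those in her menu that lie in her reported approval set. If these bundles are always disjoint, they define a strategyproof mechanism.*

*Proof.* Any report gives agent $i$ some bundle $B$ from the same menu. The bundle $B\cap A_i$ is also in the menu, has the same value, and is available when she reports truthfully. ∎

*Fairness and Efficiency.* The *1-out-of-$d$ maximin share* $\mathsf{MMS}_i^d$ is the largest value that agent $i$ can secure by splitting $M$ into $d$ bundles and taking the worst. Her MMS is $\mathsf{MMS}_i=\mathsf{MMS}_i^n$.

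Consider a fractional allocation in which every approved good is shared only among its worst-off approvers. This is the *leximin* allocation of [11], and we write $\mathsf{LEX}_i$ for its value to agent $i$. Its existence and the uniqueness of these values are special cases of Lemmas 2 and 4 below. All of $A_i$ is held by agents who are no better off than $i$, so

$$\mathsf{LEX}_i\ \ge\ c(A_i)/n\ \ge\ \mathsf{MMS}_i .$$

Moreover, $\sum_i\mathsf{LEX}_i=c(A_N)$, which is the maximum possible welfare.

## 3 Strategyproof Allocations for Small Goods

By Lemma 1, it suffices to design generous menus from which the agents never choose the same good. The difficulty is that choosing from a menu is a knapsack problem. An agent may take an apparently arbitrary good just to fill her bundle a little more exactly. We therefore build menus for which *all nearly best* choices are disjoint.

Two ingredients achieve this. Small offsets tilt each agent's priority along the list of goods, so that few goods are close to being tied between two agents. In addition, an agent may take a good only if she has priority for it by a fixed margin.

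In Sections 3.1–3.3 we scale costs so that $c_{\max}=1$.

### 3.1 Balanced Fractional Allocations

Fix a number $K>0$. For a nonnegative matrix $x=(x_{jg})$, the *level* of agent $j$ is

$$\ell_j(x)=K+\sum_g c(g)x_{jg}.$$

We say that $j$ *holds* $g$ if $x_{jg}>0$.

A *market* consists of at most $n$ agents with approval sets, a supply $z_g\in[0,1]$ of each good, and real *offsets* $w_j(g)$. Supplies are $1$ unless stated otherwise. A fractional allocation divides the whole supply of each approved good among its approvers. It is *balanced* if

$$\ln\ell_j(x)+w_j(g)\ \le\ \ln\ell_k(x)+w_k(g)\qquad\text{whenever $j$ holds $g$ and $k$ approves $g$.}$$

With zero offsets and unit supplies, this is the leximin allocation. We measure the distance between two sets of offsets by

$$\|w-\tilde w\|=\max_{g,j,k}\big|(w_j(g)-\tilde w_j(g))-(w_k(g)-\tilde w_k(g))\big|.$$

**Lemma 2.** *Every market has a balanced allocation in which at most $n-1$ goods have more than one holder.*

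*Proof.* Minimise $\sum_j(\ell_j\ln\ell_j-\ell_j)+\sum_{j,g}c(g)w_j(g)x_{jg}$ over fractional allocations. The derivative with respect to $x_{jg}$ is $c(g)(\ln\ell_j+w_j(g))$, so a minimiser is balanced.

Now use the usual cycle-removal argument (see [15]). If the bipartite graph of agents and the goods they hold has a cycle, shift cost around it until an edge disappears. Levels do not change, so the allocation stays balanced. We end with a forest. If $k$ goods are shared, then $2k\le n+k-1$. ∎

The next lemma is our tool for comparing allocations.

**Lemma 3.** *Let $x,y$ be nonnegative matrices and let $\Delta_j=\ln(\ell_j(y)/\ell_j(x))$. Let $I$ be a set of agents, let $\xi\ge0$, and let $b\le0$ satisfy $\Delta_k\ge b$ for all $k\notin I$. Suppose that whenever $j\in I$ and $y_{jg}<x_{jg}$,*

1. *$\sum_k y_{kg}\ge\sum_k x_{kg}$, and*
2. *every $k$ with $y_{kg}>x_{kg}$ has $\Delta_k\le\Delta_j+\xi$.*

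*Then $\Delta_j\ge b-n\xi$ for all $j$.*

*Proof.* Suppose not. List the values $\Delta_k$ that are below $b$ in increasing order, followed by $b$. Two consecutive entries differ by more than $\xi$. So there is $t<b$ such that $T=\{k:\Delta_k\le t\}$ is nonempty and $\Delta_k>t+\xi$ for all $k\notin T$.

We have $T\subseteq I$, and all members of $T$ have lower levels in $y$. Hence the total share of $T$ in some good $g$ is lower in $y$, and some $j\in T$ has $y_{jg}<x_{jg}$. By condition 1, some $k\notin T$ has $y_{kg}>x_{kg}$. This contradicts condition 2. ∎

**Lemma 4.** *Let $x$ and $y$ be balanced allocations of two markets with the same agents and approval sets, offsets $w$ and $\tilde w$, and supplies $z\le\tilde z$. Then $\ln\ell_j(y)\ge\ln\ell_j(x)-n\|w-\tilde w\|$ for all $j$. In particular, the balanced levels of a market are unique.*

*Proof.* Suppose $j$ holds $g$ in $x$ and $k$ holds $g$ in $y$. Adding the two balance conditions gives $\Delta_k\le\Delta_j+\|w-\tilde w\|$. Apply Lemma 3 with $b=0$ and with all agents in $I$. ∎

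### 3.2 The Mechanism

Let $0<\theta\le 1/(8n^2)$ and $\Gamma=20000\,n^9/\theta$. We require $K$ to satisfy

$$K\sigma\ \ge\ \frac{2000\,n^6}{\theta^2},\qquad\text{where }\ \sigma=\max\Big\{\frac{\Gamma^{1-n}}{2n},\ \frac{K}{K+c(M)}\Big\}.\tag{1}$$

*Offsets.* Given a profile of approval sets and a nonempty $S\subseteq N$, put $Z_S=K+c(A_S)$ and $\lambda_S=\Gamma^{|S|-n}/Z_S$. Define

$$\rho(g_t)=\sum_{S}\lambda_S\,c\big(A_S\cap\{g_1,\dots,g_t\}\big),\qquad w_j(g)=\frac{\theta\,j}{2n}\,\rho(g).$$

Since $\sum_S\Gamma^{|S|-n}\le(1+1/\Gamma)^n\le2$, all offsets lie in $[0,\theta]$. The function $\rho$ measures the position of a good on the scale of every group of agents at once. This lets us serve agents whose approval sets differ enormously in size.

Suppose agent $i$ shrinks her report, so that goods of total cost $d_S$ leave $A_S$ and the offsets change from $w$ to $\tilde w$. Then

$$\|w-\tilde w\|\ \le\ \frac\theta2\sum_{S\ni i}\lambda_S\,d_S,\tag{2}$$

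where $\lambda_S$ refers to the larger report. To see this, note that the term of $S$ in $\rho(g)$ is $\Gamma^{|S|-n}$ times a ratio $p/Z_S$. This ratio becomes $f=(p-d')/(Z_S-d_S)\in[0,1]$ for some $0\le d'\le d_S$. The difference is $(d'-d_Sf)/Z_S$, which is at most $d_S/Z_S$ in absolute value.

*Menus.* Fix an agent $i$ and the reports of the others. For $B\subseteq M$, let $w^B$ be the offsets of the profile in which $i$ reports $B$. Let $y^B$ give all of $B$ to $i$, and divide $M\setminus B$ among the other agents by a balanced allocation with offsets $w^B$. Write $\ell^B_j$ for its levels, so that $\ell_i^B=K+c(B)$. The *margin* of $B$ is

$$\mu(B)=\min_{j\ne i,\ g\in B\cap A_j}\Big[\big(\ln\ell^B_j+w^B_j(g)\big)-\big(\ln\ell^B_i+w^B_i(g)\big)\Big],$$

where an empty minimum is $+\infty$.

**The menu of agent $i$ consists of the bundles $B$ with $\mu(B)\ge\theta$. She receives a bundle of maximum cost among those in her menu that lie in $A_i$.** Ties are broken in a fixed order.

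This family contains $\emptyset$ and does not depend on her report. The next lemma shows that it is closed under subsets.

**Lemma 5.** *If $B'\subseteq B$ and $t=\ln(\ell_i^B/\ell_i^{B'})$, then $\mu(B')\ge\mu(B)+t/2$.*

*Proof.* In (2) we have $d_S\le c(B)-c(B')$ and $Z_S\ge\ell_i^B$. Hence $\|w^B-w^{B'}\|\le\theta(1-e^{-t})\le\theta t$. By Lemma 4, passing from $B$ to $B'$ lowers the logarithm of any other agent's level by at most $n\theta t$. So every term in the definition of the margin that remains increases by at least $t-(n+1)\theta t\ge t/2$. ∎

### 3.3 The Chosen Bundles Are Disjoint

Fix the reported profile, let $w$ be its offsets, and let $x$ be a balanced allocation for $w$, with levels $\ell_j$. Say that agent $i$ *wins* a good $g\in A_i$ if

$$\ln\ell_i+w_i(g)<\ln\ell_j+w_j(g)\qquad\text{for every other agent $j$ who approves $g$.}$$

Each good has at most one winner. Call $B\subseteq A_i$ *nearly best* if it is in the menu of $i$ and its cost is at least $1-1/K$ times that of the bundle she receives. We will show that she wins every good in every nearly best bundle.

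For the rest of this subsection, fix $i$. Let $w'$ be $w$ with all offsets of agent $i$ raised by $\theta$. Let $x'$ be a balanced allocation for $w'$ as in Lemma 2, with levels $\ell'_j$, and put $L=\ell'_i$. One can think of $x'$ as the outcome that agent $i$ would choose if goods were divisible.

The offsets $w'$ lie in $[0,2\theta]$. Applying Lemma 4 in both directions gives, for every $j$,

$$\big|\ln\ell'_j-\ln(K+\mathsf{LEX}_j)\big|\le2n\theta,\qquad\text{and hence}\qquad K+c(A_j)\le2n\,\ell'_j.\tag{3}$$

*The agents near or below $i$.* Let $\Lambda$ be the smallest level of $x'$ such that $\Lambda\ge L$ and no level of $x'$ lies in $(\Lambda,e^{2\theta}\Lambda]$. Then $\Lambda\le e^{2n\theta}L\le2L$. Let $C=\{j:\ell'_j\le\Lambda\}$. By balance, no agent outside $C$ holds a good of $A_C$ in $x'$. Therefore

$$\sum_{j\in C}\ell'_j=|C|K+c(A_C)\le2nL.\tag{4}$$

Let $P=A_i\setminus A_{C\setminus\{i\}}$. In $x'$, agent $i$ holds every good of $P$ in full.

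*The slope of $\rho$.* Put

$$\lambda=\sum_{S\ni i}\lambda_S,\qquad s=\lambda L,\qquad \eta=\frac{\theta^2s}{250\,n^5}.$$

We have $s\le2$, because $L\le Z_S$ whenever $i\in S$. We also have $s\ge\sigma$: the term $S=\{i\}$ together with (3) gives the first bound in $\sigma$, and the term $S=N$ gives the second. So (1) yields

$$1/K\le\eta/(8n).\tag{5}$$

Each good $g\in A_i$ raises $\rho$ by at least $\lambda c(g)$ over the preceding good. Consequently, for every interval $J$ of length $|J|$,

$$c\big(\{g\in A_i:\rho(g)\in J\}\big)\le1+|J|/\lambda.\tag{6}$$

We first compare $x$ with $x'$. Define $D_j=\ln(\ell'_j/\ell_j)$ for $j\ne i$, and $D_i=\ln(L/\ell_i)+\theta$. Thus $\ln\ell'_j+w'_j(g)=\ln\ell_j+w_j(g)+D_j$ for every $j$.

**Lemma 6.**

*(a) If $j$ holds $g$ in $x$ and $k$ holds $g$ in $x'$, then*
$$0\le\big(\ln\ell_k+w_k(g)\big)-\big(\ln\ell_j+w_j(g)\big)\le D_j-D_k.$$

*(b) For every $k$, we have $0\le D_k\le D_i\le\theta$.*

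*(c) $D_i\ge\theta/(3n)$.*

*Proof.* Part (a) restates the two balance conditions.

For (b), observe the following. If a set of agents has a larger total level in one of $x,x'$ than in the other, then some good is held by a member in the former and by a non-member in the latter. Every agent in $\{k:D_k<0\}$ has a larger level in $x$, so (a) forces this set to be empty. Every agent in $\{k:D_k>D_i\}$ then has a larger level in $x'$, so (a) forces this set to be empty too. Finally, $x$ and $x'$ have the same total level, and no agent other than $i$ is worse off in $x'$. Hence $L\le\ell_i$, which means $D_i\le\theta$.

For (c), the agents of $C$ hold only goods of $A_C$ in $x$. So (4) gives $\sum_{j\in C}\ell_j\le\sum_{j\in C}\ell'_j$, and

$$\ell_i-L\le\sum_{j\in C\setminus\{i\}}(\ell'_j-\ell_j)\le\sum_{j\in C\setminus\{i\}}\ell'_jD_j\le2nLD_i.$$

Therefore $\theta-D_i=\ln(\ell_i/L)\le2nD_i$. ∎

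The menu is defined through the offsets $w^B$, whereas winning is defined through $w$. The next lemma shows that the two are close when $B$ contains most of $P$. Write $d(B)=c(P\setminus B)$.

**Lemma 7.** *For every $B\subseteq A_i$, we have $\|w^B-w\|\le\theta\,d(B)/L+\eta/(16n)$.*

*Proof.* We bound the sum in (2). If $C\subseteq S$, only goods of $P\setminus B$ leave $A_S$. These sets contribute at most $\lambda\,d(B)$.

Now let $S$ contain $i$ but miss some $k\in C$. By (3), $c(A_k)\le4nL\le4nZ_S$. Hence $Z_{S\cup\{k\}}\le5nZ_S$, and so $\lambda_S\le(5n/\Gamma)\lambda_{S\cup\{k\}}$. Any set arises as $S\cup\{k\}$ at most $n$ times, so the $\lambda_S$ of these sets sum to at most $5n^2\lambda/\Gamma$. For each of them, $d_S\le c(A_i)\le2nL$.

Altogether,

$$\|w^B-w\|\le\frac{\theta s}{2}\Big(\frac{d(B)}{L}+\frac{10n^3}{\Gamma}\Big).$$

The claim follows from $s\le2$ and the definitions of $\Gamma$ and $\eta$. ∎

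We can now show that a nearly best bundle produces almost the same levels as $x'$.

**Lemma 8.** *Every nearly best bundle $B$ satisfies*

*(a) $\ell_i^B\ge e^{-\eta}L$;*

*(b) $\|w^B-w\|\le\eta/4$;*

*(c) $\ell_j^B\le\ell'_j+2n^2\eta L$ for all $j\in C$.*

*Proof.* (a) Let $F$ be the set of goods that $i$ holds in full in $x'$. Then $L-(n-1)\le\ell_i^{F}\le L$. Since $P\subseteq F$, Lemma 7 gives $\|w^{F}-w\|\le\eta/(16n)$.

The rows of $x'$ other than $i$ form a balanced allocation for the other agents, with offsets $w$ and supplies $1-x'_{ig}$. These supplies vanish on $F$. So Lemma 4 gives $\ln\ell_j^{F}\ge\ln\ell'_j-\eta/16$ for all $j\ne i$. For $g\in F\cap A_j$, balance of $x'$ says that $\ln L+w_i(g)+\theta\le\ln\ell'_j+w_j(g)$. Together these bounds give $\mu(F)\ge\theta-\eta/8$.

Delete goods from $F$ one at a time, until the level of $i$ has fallen by a factor of at least $e^{\eta/4}$ or nothing is left. By Lemma 5, the resulting bundle is in her menu. Its level is at least

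$$(L-n+1)e^{-\eta/4}-1\ \ge\ (1-\eta/4)L-n.$$

Since $B$ is nearly best and $L\ge K$, inequality (5) gives

$$\ell_i^B\ \ge\ \Big(1-\frac\eta4-\frac{n+1}{K}\Big)L\ \ge\ \Big(1-\frac\eta2\Big)L\ \ge\ e^{-\eta}L.$$

(b) and (c). Put $\xi=\|w^B-w\|$. We apply Lemma 3 to $x'$ and $y^B$, with $I=N\setminus\{i\}$ and $b=-\eta$.

Suppose $j\ne i$ holds $g$ in $x'$. Then $g$ is fully allocated in $y^B$, which is condition 1. Let $k$ hold $g$ in $y^B$, and note that $g\in A_k$. If $k\ne i$, balance gives $\ln\ell^B_k+w^B_k(g)\le\ln\ell^B_j+w^B_j(g)$. If $k=i$, then $\mu(B)\ge\theta$ gives the same inequality with $\theta$ added on the left. In both cases, adding the balance condition of $x'$ gives condition 2.

Hence, with $h=\eta+n\xi$,

$$\ell'_k-\ell_k^B\le h\,\ell'_k\qquad\text{for all }k.$$

In $y^B$ the agents of $C$ hold only goods of $A_C$, and they hold none of $P\setminus B$. So (4) gives $\sum_{k\in C}(\ell'_k-\ell^B_k)\ge d(B)$. It follows that

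$$d(B)\le2nhL\qquad\text{and}\qquad \ell_j^B-\ell'_j\le2nhL\quad\text{for all }j\in C.$$

Lemma 7 now yields

$$\xi\ \le\ 2n\theta(\eta+n\xi)+\frac{\eta}{16n}\ \le\ \frac\eta8+\frac\xi4+\frac\eta{32}.$$

Thus $\xi\le\eta/4$ and $h\le n\eta$, which proves both parts. ∎

**Lemma 9.** *Agent $i$ wins every good in every nearly best bundle.*

*Proof.* Let $B$ be nearly best. Suppose that some $j\ne i$ and $g\in B\cap A_j$ satisfy

$$\ln\ell_j+w_j(g)\le\ln\ell_i+w_i(g).\tag{7}$$

We will show that $D_j$ is nearly as large as $D_i$, and then that both are too small for Lemma 6(c).

By (7) and Lemma 6(b), $\ln\ell'_j\le\ln L+2\theta-D_i+D_j\le\ln L+2\theta$. So $j\in C$. As offsets lie in $[0,\theta]$, the margin condition implies $\ell_j^B\ge\ell_i^B$. Parts (a) and (c) of Lemma 8 then give

$$\ell'_j\ge(1-\eta-2n^2\eta)L\ge L/2,\qquad\text{and hence}\qquad\ln\ell_j^B\le\ln\ell'_j+4n^2\eta.$$

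Substituting this and Lemma 8(a), (b) into the margin condition for $j$ and $g$, we get

$$\ln L+\theta+w_i(g)\le\ln\ell'_j+w_j(g)+\gamma,\qquad\text{where }\gamma=5n^2\eta.$$

Combined with (7), this says

$$D_i\le D_j+\gamma.\tag{8}$$

Let $T=\{k\ne i:D_k\ge D_j\}$, and let $G=\sum_{k\in T}(\ell'_k-\ell_k)$. All terms of this sum are nonnegative, so

$$G\ \ge\ \ell'_j\,(1-e^{-D_j})\ \ge\ LD_j/4.$$

For an upper bound on $G$, take a good $g'$ of which $T$ has a larger share in $x'$ than in $x$. It is held by some $k\in T$ in $x'$ and by some $k'\notin T$ in $x$. Lemma 6(a) gives $D_{k'}\ge D_k\ge D_j$, so $k'=i$ and $g'\in A_i$. By Lemma 6(a) and (8),

$$0\ \le\ \ln\ell_k-\ln\ell_i+\frac{\theta(k-i)}{2n}\,\rho(g')\ \le\ \gamma.$$

So $\rho(g')$ lies in an interval of length at most $2n\gamma/\theta$ that depends only on $k$. By (6),

$$G\le n\Big(1+\frac{2n\gamma}{\theta\lambda}\Big).$$

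Comparing the two bounds on $G$ gives $D_j\le4n/L+8n^2\gamma/(\theta s)$. We have $4n/L\le\gamma$ by (5), and $\theta s\le1$. So (8) yields

$$D_i\ \le\ \frac{10n^2\gamma}{\theta s}=\frac{50n^4\eta}{\theta s}=\frac{\theta}{5n}.$$

This contradicts Lemma 6(c). ∎

### 3.4 Fairness Guarantees

We first collect what the mechanism achieves for general parameters.

**Proposition 1.** *Let $c_{\max}=1$, and let $\theta$ and $K$ be as in Section 3.2. The mechanism is well defined and strategyproof. For all agents $i,j$, its outcome satisfies*

$$K+v_i(B_i)\ge(1-3n\theta)(K+\mathsf{LEX}_i)\qquad\text{and}\qquad K+v_i(B_i)\ge(1-3\theta)\big(K+v_i(B_j)\big).$$

*Proof.* By Lemma 9, every agent receives only goods that she wins, so the bundles are disjoint. Lemmas 1 and 5 give strategyproofness.

The first inequality follows from Lemma 8(a), inequality (3) and $\eta\le\theta$. For the second, we may assume that $j\ne i$ and $B_j\cap A_i\ne\emptyset$. Then $j$ wins a good that $i$ approves, so $\ell_j\le e^\theta\ell_i$. In $x$, agent $j$ holds in full every good that she wins. Using $D_i\ge0$ and Lemma 8(a), we obtain

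$$K+c(B_j)\le\ell_j\le e^{\theta}\ell_i\le e^{2\theta}L\le e^{3\theta}\big(K+c(B_i)\big).\qquad∎$$

Our main theorem uses the first term in $\sigma$.

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon<1$ and $K=(160000\,n^{11}/\varepsilon)^{n+1}$. For any goods and any public costs, there is a deterministic strategyproof mechanism such that, at every profile and for all agents $i,j$,*

$$v_i(B_i)\ge(1-\varepsilon)\,\mathsf{LEX}_i-Kc_{\max}\qquad\text{and}\qquad v_i(B_i)\ge(1-\varepsilon)\,v_i(B_j)-Kc_{\max}.$$

*In particular, its welfare is at least $1-\varepsilon$ times the optimum, minus $nKc_{\max}$.*

*Proof.* Scale costs so that $c_{\max}=1$, and take $\theta=\varepsilon/(8n^2)$. Then $K=\Gamma^{n+1}$, so $K\sigma\ge\Gamma^2/(2n)$ and (1) holds. Apply Proposition 1. ∎

An agent need not pay for large goods that she does not want. Let $c^i_{\max}$ be the largest cost in $A_i$, or zero if $A_i$ is empty.

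**Corollary 1.** *With $n,\varepsilon,K$ as in Theorem 1, there is a deterministic strategyproof mechanism such that, for all agents $i,j$,*

$$v_i(B_i)\ge(1-\varepsilon)\frac{v_i(M)}n-4Kc^i_{\max}\qquad\text{and}\qquad v_i(B_i)\ge(1-\varepsilon)\,v_i(B_j)-4Kc^i_{\max}.$$

*Its welfare is at least $1-\varepsilon$ times the optimum, minus $4nKc_{\max}$. Every agent with $c^i_{\max}\le\varepsilon\,v_i(M)/(4nK)$ receives at least $(1-2\varepsilon)\,\mathsf{MMS}_i$.*

*Proof.* For each integer $k$, run the mechanism of Theorem 1 separately on the goods with cost in $(2^{k-1},2^k]$. Valuations are additive and the runs do not interact, so the combined mechanism is strategyproof. Add up the guarantees over the classes that meet $A_i$. For these classes, the numbers $2^k$ sum to less than $4c^i_{\max}$. The welfare bound is obtained by adding up the welfare bounds of all nonempty classes. ∎

The second term in $\sigma$ gives a bound that is polynomial in the number of agents.

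**Theorem 2.** *For any $n\ge2$, any goods and any public costs, let $E=512\,n^5\sqrt{c(M)\,c_{\max}}$. There is a deterministic strategyproof mechanism such that, for all agents $i,j$,*

$$v_i(B_i)\ge\mathsf{LEX}_i-E\qquad\text{and}\qquad v_i(B_i)\ge v_i(B_j)-E.$$

*Proof.* Scale costs so that $c_{\max}=1$, and let $W=c(M)$. If $\sqrt W<512n^5$, then $E>W$ and the empty allocation suffices. Otherwise take $K=W$ and $\theta=64n^3/\sqrt W\le1/(8n^2)$. Then $\sigma\ge1/2$, so (1) holds. By Proposition 1, both losses are at most $6n\theta W\le E$. ∎

Since $c(M)\le m\,c_{\max}$, we have $E\le512n^5\sqrt m\;c_{\max}$.

**Remark 1.** Theorem 1 does not require the public costs to be exact. Suppose each agent has private additive values $v_i(g)\in\{0\}\cup[c(g),(1+1/K)c(g)]$ and reports them. Build the menus from the approval sets as before, and give each agent her favourite approved bundle from her menu. That bundle is nearly best, so Lemmas 8 and 9 apply to it. The mechanism is therefore still well defined and exactly strategyproof, and the guarantees of Theorem 1 hold with bundles measured by cost. With unit costs, this covers the almost binary valuations of [4], with a tolerance that does not depend on $m$.

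## 4 Strategyproof Allocations for Arbitrary Goods

The bounds of Section 3 say nothing to an agent whose share consists of a few goods. We now give a different mechanism that needs no assumption on sizes. Each agent picks goods against a simulation of the others. The simulation is greedy enough to cover everything that the others could really take before her.

Order the goods by nonincreasing cost, breaking ties in a fixed way, and call earlier goods *better*. Put $Q_0=0$, and for $r\ge1$ define

$$q_r=6^{r-1},\qquad a_r=q_r+Q_{r-1},\qquad Q_r=Q_{r-1}+2a_r.$$

Since $Q_r=3Q_{r-1}+2q_r$, induction gives $Q_r\le4q_r$.

*The simulation.* The simulation on a set $S\subseteq N$ proceeds in rounds $r=1,2,\dots$. Each round makes two passes through the agents $1,\dots,n$. At her turn, an agent in $S$ claims her $a_r$ best unclaimed approved goods, or all of them if fewer remain. Agents outside $S$ are skipped. So $Q_r$ is an agent's total quota in the first $r$ rounds.

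**Lemma 10.** *Let $i\notin S$. At any moment, let $X$ and $X'$ be the sets claimed so far in the simulations on $S$ and on $S\cup\{i\}$. Then $X\subseteq X'$, and $|X'\setminus X|$ is at most the total quota of the turns that $i$ has had.*

*Proof.* We use induction on turns. Consider a turn of $j\in S$ with quota $a$. Each of the best $a$ goods of $A_j\setminus X$ is either in $X'$ or among the best $a$ goods of $A_j\setminus X'$, so inclusion is preserved. Also, $j$ claims no more goods in the second simulation than in the first, so $|X'|-|X|$ does not grow. A turn of $i$ preserves inclusion and adds at most her quota to $X'$. ∎

*The mechanism.* Let $U_{i,r}$ be the set claimed in the simulation on $N\setminus\{i\}$ before the skipped turn of $i$ in the first pass of round $r$. These sets grow with $r$ and do not depend on $A_i$. For $t\ge1$, let $r(t)$ be the least $r$ with $t\le q_r$.

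For $t=1,2,\dots$, agent $i$ picks the best good of $A_i\setminus U_{i,r(t)}$ that she has not yet picked. She stops when there is none. We say that her $t$-th pick is made in round $r(t)$.

**Lemma 11.** *No good is picked by two agents.*

*Proof.* Suppose $j$ picks $g$ in round $r$ and $i\ne j$ picks $g$ in round $r'$. We may assume that either $r<r'$, or $r=r'$ and $j<i$. Put $\kappa=1$ if $j<i$, and $\kappa=2$ if $i<j$.

Let $X$ be the set claimed in the simulation on $N\setminus\{i,j\}$ before the turn of $j$ in the first pass of round $r$. By Lemma 10,

$$X\subseteq U_{j,r}\qquad\text{and}\qquad|U_{j,r}\setminus X|\le Q_{r-1}+(\kappa-1)a_r.$$

The good $g$ is among the best $q_r$ goods of $A_j\setminus U_{j,r}$. It is therefore among the best $\kappa a_r$ goods of $A_j\setminus X$.

Now consider the simulation on $N\setminus\{i\}$. By Lemma 10, all of $X$ is claimed before the first turn of $j$ in round $r$. So $g$ has been claimed once $j$ has had $\kappa$ turns in that round. If $j<i$, this gives $g\in U_{i,r}\subseteq U_{i,r'}$. If $i<j$, then $r'>r$ and $g\in U_{i,r+1}\subseteq U_{i,r'}$. In both cases $i$ cannot pick $g$ in round $r'$. ∎

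**Theorem 3.** *For any number of agents and any public costs, there is a deterministic, strategyproof, polynomial-time mechanism that gives every agent $i$ value at least $\mathsf{MMS}_i^{15n}$. It also gives every agent who approves at least $n$ goods a good that is no worse than her $n$-th best.*

*Proof.* The mechanism above returns an allocation by Lemma 11. It runs in polynomial time, as only $O(\log m)$ rounds are needed.

For strategyproofness, let the menu of agent $i$ consist of the bundles $\{b_1,b_2,\dots\}$, listed from best to worst, with $b_t\notin U_{i,r(t)}$ for all $t$. This family is closed under subsets because the sets $U_{i,r}$ grow. For the same reason, her picks $p_1,p_2,\dots$ get successively worse, so they form a member of the menu.

Let $\{b_1,b_2,\dots\}\subseteq A_i$ be any member. We show by induction that $p_t$ exists and is at least as good as $b_t$ whenever $b_t$ exists. The earlier picks are all at least as good as $b_{t-1}$, so none of them is $b_t$. Hence $b_t$ is available at step $t$, as required. Her picks thus form a best bundle in the menu, and Lemma 1 applies.

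For fairness, note that $|U_{i,r}|\le(n-1)(Q_{r-1}+a_r)$. So her first pick is at least as good as her $n$-th best approved good, if that good exists. For $t\ge2$ and $r=r(t)$, the rank of her $t$-th pick in $A_i$ is at most

$$t+|U_{i,r}|\ \le\ n(q_r+2Q_{r-1})\ \le\ 14n\,q_{r-1}\ \le\ 14n(t-1),$$

and this pick exists whenever $|A_i|\ge14n(t-1)$.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the costs of the goods in $A_i$, followed by zeros. Then

$$v_i(B_i)\ \ge\ \gamma_n+\sum_{t\ge1}\gamma_{14nt}\ \ge\ \frac1{14n}\sum_{k\ge n}\gamma_k.$$

In any partition of $M$ into $15n$ bundles, at least $14n$ bundles contain none of her best $n-1$ goods. One of them is worth at most the right-hand side. ∎

## 5 Conclusion

Under cost utilities, deterministic strategyproofness costs almost nothing once goods are small and may be left unallocated. Agent by agent, it is compatible with nearly the whole value of the fractional leximin allocation. For arbitrary goods, it is compatible with a maximin share computed for a constant multiple of the number of agents.

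Three questions remain open in this paper.

1. Can the constant $K$ in Theorem 1 be made polynomial in $n$ and $1/\varepsilon$, with a mechanism that runs in polynomial time?
2. Our mechanisms leave some approved goods unallocated. Can the same fairness guarantees be reached with exact Pareto efficiency?
3. Theorem 1 needs small goods, and Theorem 3 relaxes the number of bundles. Is there a deterministic strategyproof mechanism that guarantees a constant fraction of the ordinary MMS for all costs and all $n$?
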